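\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Eseq}{E_C^{\operatorname{seq}}}
\begin{document}

\title{\textbf{Sequential simulation can increase the entanglement cost of a quantum channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entanglement cost of a quantum channel is the least rate of ebits with which many uses of the channel can be simulated by local operations and two-way classical communication. A parallel simulator receives all inputs at once. A sequential simulator must release each output before it receives the next input, as is needed to replace the channel inside an adaptive protocol. Whether the two costs can differ has been open since the sequential cost was introduced in 2018. We prove that there is a finite-dimensional channel whose sequential cost is strictly larger than its parallel cost. The simulator may have arbitrarily large quantum memories, and for the same channel a gap remains when the inputs arrive in batches of any fixed size. In particular, the sequential cost is not given by the regularized entanglement of formation. The proof is an amortization argument in which the cut between the two parties is redrawn after every round, combined with a separability criterion based on recovery maps and a Poincar\'e inequality. The channel is built from a counterexample to the additivity of minimum output entropy. It is not explicit, and we do not estimate the size of the gap.
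\end{abstract}

\section{Introduction}

A sender and a receiver who are connected by a quantum channel $\cN$ can let each transmission depend on the results of the earlier ones. How much this freedom changes the value of the channel, measured in entanglement, is a basic question of quantum Shannon theory. When local operations and classical communication (LOCC) are free, the question has two sides: how many ebits can be obtained from the channel, and how many ebits are needed to replace it.

The standard tool on the first side is amortization \cite{KW18}. One bounds the change of an entanglement measure during a single channel use and sums over the uses. Berta and Wilde \cite{BW18} proved that, for the max-Rains relative entropy, this change never exceeds what the channel can generate from an unentangled input. The same was known for squashed entanglement \cite{TGW14} and for the max-relative entropy of entanglement \cite{CMH17}. These results concern upper bounds on capacities, but they suggested that adaptivity might not affect the capacities themselves. Singh and Wilde recently confirmed this \cite{SW26}: the LOCC-assisted quantum and secret-key capacities of every finite-dimensional channel can be reached by making all transmissions in parallel and distilling afterwards.

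This paper is about the second side. Berta, Brand\~ao, Christandl, and Wehner \cite{BBCW13} defined the entanglement cost $E_C(\cN)$ as the least rate of ebits with which $\cN^{\otimes n}$ can be simulated by LOCC, and they showed that it equals the regularized entanglement of formation of the channel. Their simulator acts on all $n$ inputs together. It cannot be substituted directly for the channel in an adaptive protocol, where the second input does not exist until the first output has been delivered. For this reason, Wilde \cite{Wil18} introduced the sequential cost $\Eseq(\cN)$, in which the simulator handles the inputs one at a time. One always has $E_C(\cN)\leq\Eseq(\cN)$, and it was left open whether
\begin{equation}
\Eseq(\cN)\overset{?}{=}E_C(\cN)\label{eq:question}
\end{equation}
for all channels. Equality holds for channels that are interconvertible with a bipartite state under LOCC \cite{Wil18}, and it was recently established for qubit channels \cite{Fang26}.

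We prove that \eqref{eq:question} is false. There is a finite-dimensional channel $\cN$ such that
\begin{equation}
\frac1k\Eseq(\cN^{\otimes k})>E_C(\cN)\qquad\text{for every integer }k\geq1.\label{eq:main}
\end{equation}
The case $k=1$ answers the question, and the other cases show that collecting the inputs in batches of a fixed size does not remove the gap. The lower bound allows two-way communication and memories of any finite size. It holds even when the simulator is tested only on inputs prepared in advance. Theorem~\ref{thm:main} gives the precise statement. It is an existence result, with no numerical bound on the gap.

The idea is as follows. Our channel prepares a maximally mixed system $G$, and an input qubit, called the label, decides coherently whether a part $B$ of it goes to the receiver. The environment learns nothing about the label. A parallel simulator can save entanglement by decomposing the state of many systems $G$ into vectors that are entangled across different uses. A sequential simulator that does so has to commit to such correlations before it sees the later labels. It also cannot keep a record of the earlier labels, because a record would destroy superpositions of different label sequences.

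To turn this into a bound, we follow the entropy of entanglement through the protocol by a telescoping sum, as in \cite{KW18,BW18}. The new step is to redistribute the released outputs between the two parties after every round, independently of the labels that were actually used. Since the simulator has no record, every label sequence can be combined with every redistribution. For a simulator that runs at the parallel rate, the resulting inequalities force each new system $G$ to be almost separable from the earlier outputs of the receiver. This rules out the saving on which the parallel rate depends.

Section~\ref{sec:background} contains the definitions and the known results that we use. Section~\ref{sec:technical} constructs a family of channels and proves the main technical result about their sequential simulation. Section~\ref{sec:application} applies it to obtain \eqref{eq:main}. Section~\ref{sec:discussion} compares the result with earlier work, and Section~\ref{sec:conclusion} concludes.

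\section{Background and notation}\label{sec:background}

All systems are finite-dimensional, and logarithms are to base two. We write $H$ for von Neumann entropy, $I$ for mutual information, $D$ for relative entropy, and $h_2$ for binary entropy. The maximally mixed state of $G$ is $\pi_G$, and $|\Upsilon\rangle=\sum_i|i\rangle|i\rangle$. For states or probability distributions, $\rho\approx_\delta\sigma$ means $\frac12\|\rho-\sigma\|_1\leq\delta$.

Let $[N]=\{1,\dots,N\}$. For $S\subseteq[N]$, the system $B_S$ consists of the $B_i$ with $i\in S$. The notation $S\sim\lambda$ means that $S$ contains each index independently with probability $\lambda$. If $\lambda\leq1/2$, then two sets $S\sim\lambda$ and $\tilde S\sim\lambda$ can be drawn jointly so that they are always disjoint.

\paragraph{The two costs.}
An LOCC channel consists of finitely many local instruments, with communication in both directions. The parallel cost $E_C(\cN)$ is the infimum of the ebit rates at which $\cN^{\otimes n}$ can be implemented by LOCC with vanishing error in diamond norm. By \cite{BBCW13},
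\begin{equation}
E_C(\cN)=\lim_{N\to\infty}\frac1N\max_\psi E_F\big((\id\otimes\cN^{\otimes N})(\psi)\big).\label{eq:BBCW}
\end{equation}
Here $\psi$ is a pure state of the $N$ inputs and a reference, and $E_F$ is the entanglement of formation \cite{BDSW96} between the reference and the outputs.

In a \emph{sequential simulation}, the sender Alice and the receiver Bob start with a maximally entangled state of Schmidt rank $M$ in their memories $\bar A_0\bar B_0$. In round $t\in[n]$, Alice receives the $t$th input. An LOCC channel acts on this input and on $\bar A_{t-1}\bar B_{t-1}$, producing new memories $\bar A_t\bar B_t$ and the $t$th output. That output is never acted on again. We speak of an $(n,M,\varepsilon)$ sequential simulation of $\cN$ if the resulting map $\mathcal S$ from the $n$ inputs to the $n$ outputs satisfies
\begin{equation}
\tfrac12\|\mathcal S-\cN^{\otimes n}\|_\Diamond\leq\varepsilon.\label{eq:error}
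\end{equation}
The cost $\Eseq(\cN)$ is the infimum of the asymptotic rates $\frac1n\log M$ of sequential simulations whose error vanishes against all adaptive testers \cite{Wil18}. An adaptive tester may prepare all of its inputs in advance, so a lower bound proved under \eqref{eq:error} applies to $\Eseq(\cN)$.

\paragraph{Continuity.}
If $\rho_{AB}\approx_\delta\sigma_{AB}$ with $\delta\leq1$, then \cite{AF04,Win16}
\begin{equation}
|H(A|B)_\rho-H(A|B)_\sigma|\leq2\delta\log|A|+(1+\delta)h_2\big(\delta/(1+\delta)\big).\label{eq:AFW}
\end{equation}
It is essential for us that this bound does not involve $|B|$.

\paragraph{Extendible states.}
Let $\Delta(B;C)_\omega$ be the minimum of $\frac12\|\omega_{BC}-\sigma_{BC}\|_1$ over separable states $\sigma$. Suppose that $\omega_{BC}$ is the average of the $r$ marginals $\xi_{B^{(j)}C}$ of a state $\xi_{B^{(1)}\cdots B^{(r)}C}$. The quantum de Finetti theorem \cite{CKMR07,NOP09} then gives
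\begin{equation}
\Delta(B;C)_\omega\leq2|B|^2/r.\label{eq:deFinetti}
\end{equation}

\paragraph{Convex roofs.}
For a continuous function $f$ on pure states, the convex roof $\hat f(\rho)$ is the minimum of $\sum_ir_if(\psi_i)$ over pure-state decompositions $\rho=\sum_ir_i\psi_i$. A convex function has a supporting hyperplane at every interior point. Hence, for $\rho$ of full rank, there is a Hermitian operator $\Lambda$ with
\begin{equation}
\Tr\{\Lambda\rho\}=\hat f(\rho),\qquad f(\psi)\geq\langle\psi|\Lambda|\psi\rangle\quad\text{for all pure states }\psi.\label{eq:support}
\end{equation}

\paragraph{Non-additivity.}
We use Hastings' theorem \cite{Has09} in the quantitative form proved by Aubrun, Szarek, and Werner \cite{ASW11}. There are constants $c_1,c_2>0$ such that, for arbitrarily large $d$, some channel $\Theta$ with output dimension $d$ satisfies
\begin{equation}
\min_\psi H(\Theta(\psi))\geq\log d-\frac{c_1}{d},\qquad
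H\big((\Theta\otimes\bar\Theta)(\phi)\big)\leq2\log d-\frac{c_2\log d}{d}.\label{eq:ASW}
\end{equation}
Here $\bar\Theta$ is the complex conjugate channel and $\phi$ is maximally entangled.

\section{Main technical result}\label{sec:technical}

\subsection{A family of channels}\label{sec:family}

Let $\cM_{G\to B}$ be a channel of the form
\begin{equation}
\cM(\xi)=(1-\mu)\,\cM_0(\xi)\oplus\mu\,\xi,\qquad0<\mu<1,\label{eq:M}
\end{equation}
where $\cM_0$ is any channel, and let $V_{G\to BF}$ be an isometric extension of $\cM$. Let $E_1$ be the convex roof of $\psi\mapsto H(\cM(\psi))$, evaluated at $\pi_G$.

Consider a state $\omega_{G^NL}$ in which $L$ is classical and $\omega_{G^N}=\pi_G^{\otimes N}$. Apply $\cM$ to each $G_i$ and define, for $\lambda\in[0,1]$,
\begin{equation}
g_\omega(\lambda)=\frac1N\E_{S\sim\lambda}H(B_S|L)_\omega,\qquad
g(\lambda)=\inf_{N,\omega}g_\omega(\lambda).\label{eq:g}
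\end{equation}
Taking $N=1$ shows that $g(\lambda)\leq\lambda E_1$. Strict inequality means that decompositions entangled across several copies of $G$ are useful. Each $g_\omega$ is concave, because strong subadditivity gives
\[
Ng_\omega''(\lambda)=-\sum_{i\neq j}\E_{S\sim\lambda}I(B_i;B_j|B_{S\setminus\{i,j\}}L)\leq0.
\]
So $g$ is concave, and it is differentiable outside a countable set.

Fix $p\in(1/4,1/2)$ at which $g$ is differentiable, and put $p_0=1-p$ and $p_1=p$. Choose a number $c$ large enough that the solutions $a_0,a_1$ of
\begin{equation}
c=a_x+\log(1/p_x)+g(p)+(x-p)g'(p),\qquad x\in\{0,1\},\label{eq:offsets}
\end{equation}
are non-negative. Let $|\chi_x\rangle_{R'T'}$ be a pure state with entropy of entanglement $a_x$. These states add a linear term to the cost, chosen to make label frequency $p$ the most expensive one. Adding linear terms by enlarging a channel is an idea familiar from \cite{Sho04}.

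Define isometries $J_0,J_1:G\to RT$ as follows. The isometry $J_x$ applies $V$, appends $|\chi_x\rangle$, places $FR'$ in $R$, and places $T'$ in $T$. Each of $R$ and $T$ also has a slot for $B$. The system $B$ goes into $T$ if $x=1$ and into $R$ if $x=0$, and the other slot holds a fixed pure state. With qubits $X$ and $Y$, set
\begin{equation}
\cP_{X\to RYT}(\xi)=J(\xi\otimes\pi_G)J^\dagger,\qquad J=\sum_{x\in\{0,1\}}|x\rangle_Y\langle x|_X\otimes J_x.\label{eq:P}
\end{equation}
Alice supplies the label $X$ and receives $R$, while Bob receives $YT$.

Finally, we turn $\cP$ into a channel from Alice to Bob. The channel $\cN_{XA\to YTK}$, with $A\simeq R$, applies $\cP$ to $X$, measures $AR$ in the generalized Bell basis, and writes the outcome in $K$.

\begin{proposition}\label{prop:main}
Let $\cN$ be as above, and let $k\geq1$. Suppose that there is a sequence of $(n,M,\varepsilon)$ sequential simulations of $\cN^{\otimes k}$ with $\varepsilon\to0$ and $\limsup\frac{1}{nk}\log M\leq c$. Then $g(p)=pE_1$.
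\end{proposition}

\subsection{Two lemmas}

The first lemma describes the entanglement lost in an LOCC protocol. If the parties keep every system that they would otherwise discard, the protocol takes the following \emph{pure form}. Alice and Bob take turns. In turn $j$, one of them applies an instrument that has a single Kraus operator per outcome, and announces the outcome $m_j$. A full transcript $m$ then corresponds to a product operator, whose factor on Bob's side we call $b_m$.

\begin{lemma}\label{lem:loss}
Apply a protocol in pure form to a pure state $\psi$. Let $U$ and $W$ denote everything on Alice's and on Bob's side at a given turn. Let $P(m)$ be the distribution of the transcript, $\psi^m$ the final state, and $w=H(W)_\psi-\sum_mP(m)H(W)_{\psi^m}$. Then
\begin{equation}
w=\sum_{j\text{ Alice's}}I(m_j;W|m_{<j})+\sum_{j\text{ Bob's}}I(m_j;U|m_{<j}).\label{eq:loss-a}
\end{equation}
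Moreover, let $\alpha(m)=\prod_{j\text{ Alice's}}P(m_j|m_{<j})$, with arbitrary conditional distributions after histories of probability zero. Then $\sum_m\alpha(m)b_m^\dagger b_m=I$ and
\begin{equation}
w\geq D\Big(\bigoplus_mP(m)\psi_W^m\,\Big\|\,\bigoplus_m\alpha(m)\,b_m\psi_Wb_m^\dagger\Big).\label{eq:loss-b}
\end{equation}
\end{lemma}

\begin{proof}
Given the transcript so far, the state is pure, so its entanglement can be computed on the side of the party who is idle. The average state of that side does not change during the turn. This gives \eqref{eq:loss-a}, which is the usual proof of monotonicity \cite{BBPS96}.

The second argument in \eqref{eq:loss-b} is the result of a process that Bob can run alone: he follows the protocol, but draws each of Alice's messages from $P(m_j|m_{<j})$. This process is a channel, which gives the normalization. Follow the relative entropy between the true state of $m_{\leq j}W$ and its state in this process. It starts at zero. It does not increase in Bob's turns, since the same channel acts on both arguments. In a turn of Alice it increases by exactly $H(m_j|m_{<j})-H(m_j|m_{<j}W)=I(m_j;W|m_{<j})$. Now use \eqref{eq:loss-a}.
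\end{proof}

The second lemma is a separability criterion. Suppose that slightly enlarging a random collection of systems reveals almost nothing new about $B$, even in the presence of an arbitrary memory $W$. If the collection has density at most $1/2$, then it is almost separable from $B$.

\begin{lemma}\label{lem:sep}
Let $\omega_{BWC_1\cdots C_N}$ be a state, let $0<p\leq1/2$, and let $0<\eta<1-p$. Draw $S\subseteq S'\subseteq[N]$, independently for each index, with $S\sim p$ and $S'\sim p+\eta$. Put $\iota=\E\,I(B;C_{S'\setminus S}|WC_S)_\omega$. Then, for every integer $r\geq1$,
\begin{equation}
\E\,\Delta(B;C_S)_\omega\leq2r\sqrt{\iota/\eta}+2|B|^2/r.\label{eq:sep}
\end{equation}
\end{lemma}

\begin{proof}
By continuity, we may assume that $\omega$ has full rank. Let $|\omega\rangle$ purify the marginal on $WC_{[N]}$. For a subsystem $X=WC_S$ and $\tau\in\mathbb R$, define
\[
V_X^\tau=\omega_{BX}^{(1+i\tau)/2}\,\omega_X^{-(1+i\tau)/2}\,|\Upsilon\rangle_{B\hat B}:\ X\to XB\hat B.
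\]
This is an isometry that creates a new copy of $B$, and $\Tr_{\hat B}\{V_X^\tau\omega_XV_X^{\tau\dagger}\}=\omega_{BX}$. It dilates the rotated Petz recovery map. We first show that, for $X\subseteq X'$,
\begin{equation}
\int\beta(\tau)\,\big\|(V_X^\tau-V_{X'}^\tau)|\omega\rangle\big\|^2d\tau\leq I(B;X'\setminus X|X),\qquad
\beta(\tau)=\frac{\pi}{2(\cosh\pi\tau+1)},\label{eq:recovery}
\end{equation}
where $\beta$ is a probability density. The argument adapts the interpolation method of \cite{Wil15,JRSWW18}. Let
\[
f(z)=\Tr\big\{\omega_{BX'}^{1-z/2}\,\omega_{BX}^{z/2}\,\omega_X^{-z/2}\,\omega_{X'}^{z/2}\big\},\qquad u(z)=2-2\operatorname{Re}f(z).
\]
The function $u$ is harmonic and bounded on $0\leq\operatorname{Re}z\leq1$. We have $u(i\tau)\geq0$, because $f(i\tau)$ is the expectation of a unitary. Also $f(1+i\tau)=\langle\omega|V_{X'}^{\tau\dagger}V_X^\tau|\omega\rangle$, so $u(1+i\tau)$ is the squared norm in \eqref{eq:recovery}. The Poisson formula for the strip gives, for $0<\theta<1$,
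\[
u(\theta)\geq\int\frac{\sin\pi\theta}{2(\cosh\pi\tau+\cos\pi\theta)}\,u(1+i\tau)\,d\tau.
\]
Now $u(0)=0$, and the derivative of $u$ at $0$ along the real axis is $I(B;X'\setminus X|X)\ln2$. Dividing by $\theta$ and letting $\theta\to0$ proves \eqref{eq:recovery}.

Next we iterate the recovery map, an idea due to Li and Winter \cite{LW18}. Apply $V_{WC_S}^\tau$ to $|\omega\rangle$ a total of $j$ times, creating copies $B^{(1)},\dots,B^{(j)}$. As a function of $\tau$, the result is a unit vector $v_j(S)$ in the Hilbert space of vector-valued functions that are square integrable against $\beta$. For $X\subseteq X'$ we have the telescoping identity
\[
(V_X^\tau)^j-(V_{X'}^\tau)^j=\sum_{l=1}^j(V_X^\tau)^{j-l}(V_X^\tau-V_{X'}^\tau)(V_{X'}^\tau)^{l-1}.
\]
The marginal of $(V_{X'}^\tau)^{l-1}|\omega\rangle$ on $X'$ is still $\omega_{X'}$. Each term, applied to $|\omega\rangle$, therefore has the same norm as $(V_X^\tau-V_{X'}^\tau)|\omega\rangle$. By \eqref{eq:recovery},
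\begin{equation}
\E\|v_j(S)-v_j(S')\|^2\leq j^2\iota.\label{eq:nearby}
\end{equation}

We now pass from nearby sets to distant ones, using the tensorization of maximal correlation \cite{Wit75}. The indicators of $i\in S$ and $i\in S'$ have a correlation coefficient $\kappa$ with
\[
1-\kappa^2=\frac{\eta}{(p+\eta)(1-p)}\geq\eta.
\]
Expand $v_j(S)$ in the orthonormal basis of products of standardized indicators. Conditional expectation given $S'$ maps a product of $l$ factors to $\kappa^l$ times the corresponding product for $S'$. Since conditional expectation is the best approximation by a function of $S'$, we get the Poincar\'e inequality
\[
\E\|v_j(S)-v_j(S')\|^2\geq\E\big\|v_j(S)-\E[v_j(S)|S']\big\|^2\geq\eta\,\E\|v_j(S)-\E v_j(S)\|^2.
\]
Draw $\tilde S\sim p$ disjoint from $S$. The vectors $v_j(S)$ and $v_j(\tilde S)$ have the same mean, so \eqref{eq:nearby} yields
\begin{equation}
\E\|v_j(S)-v_j(\tilde S)\|\leq2j\sqrt{\iota/\eta}.\label{eq:distant}
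\end{equation}

Let $\xi$ be the marginal of $v_r(\tilde S)$ on $B^{(1)}\cdots B^{(r)}C_S$, averaged over $\tau$. The isometry for $\tilde S$ does not touch $C_S$. Hence $\xi_{B^{(j)}C_S}$ is unaffected by the applications after the $j$th, and it is a marginal of $v_j(\tilde S)$. The corresponding marginal of $v_j(S)$ is exactly $\omega_{BC_S}$. The two marginals are at trace distance at most $\|v_j(S)-v_j(\tilde S)\|$. Averaging over $j\in[r]$ and using \eqref{eq:distant} and \eqref{eq:deFinetti} gives \eqref{eq:sep}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

One use of $\cN$ implements $\cP$ by LOCC. Alice feeds half of a local maximally entangled state into $A$, Bob tells her $K$, and she applies the teleportation correction to the other half. We may therefore assume that the given protocols are $(n,M,\varepsilon)$ sequential simulations of $\cP^{\otimes k}$, in which both parties release outputs. We put them in pure form and write $L_t$ for the transcript of round $t$ and $L^t=L_1\cdots L_t$. We also let Bob measure his entire memory and announce the result at the end of round $n$, so that $\bar B_n$ is trivial.

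Put $N=nk$. Round $t$ handles the uses in $I_t=\{(t-1)k+1,\dots,tk\}$, and we identify a string $x\in\{0,1\}^k$ with a subset of $I_t$. For $S\subseteq[N]$, let $S_t=S\cap I_t$ and $S_{<t}=S\cap[(t-1)k]$. Write $a(x)=\sum_ja_{x_j}$ and $p(x)=\prod_jp_{x_j}$. The symbol $o(1)$ denotes a quantity that tends to zero along the sequence of simulations.

\paragraph{Step 1: The simulator keeps no record of the labels.}
Let $\bp=(p,\dots,p)$ and $\cQ=\{\bp\}\cup\{0,1\}^k$. In \emph{run} $q\in\cQ$, the $j$th input of every round is the $X$ part of
\[
\sqrt{1-q_j}\,|00\rangle_{ZX}+\sqrt{q_j}\,|11\rangle_{ZX}.
\]
Let $O_t$ consist of the systems $ZRYT$ of round $t$. For the true channel, $O_t$ is in the state $K_q\pi_G^{\otimes k}K_q^\dagger$, where $K_q$ is the isometry
\[
K_q=\bigotimes_{j=1}^k\Big(\sqrt{1-q_j}\,|00\rangle_{ZY}\otimes J_0+\sqrt{q_j}\,|11\rangle_{ZY}\otimes J_1\Big).
\]
Let $\Psi_t^q$ be the state after $t$ rounds of the simulator in run $q$. We claim that, for each $t$, there is a state $\Omega_t$ on $G^{tk}\bar B_tL^t$, with $L^t$ classical and marginal $\pi_G^{\otimes tk}$, such that
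\begin{equation}
(\Psi_t^q)_{O^t\bar B_tL^t}\approx_\delta K_q^{\otimes t}\,\Omega_t\,K_q^{\dagger\otimes t}\quad\text{for all }q\in\cQ,\qquad\delta=\sqrt{2|\cQ|\varepsilon}.\label{eq:norecord}
\end{equation}
The point is that $\Omega_t$ does not depend on $q$.

To prove this, choose the run by a control register in uniform superposition, and stop after round $t$. The ideal state of the control and $O^t$ is the image of $\pi_G^{\otimes tk}$ under the isometry $|\cQ|^{-1/2}\sum_q|q\rangle\otimes K_q^{\otimes t}$. By \eqref{eq:error}, the simulated state is $\varepsilon$-close to it. The simulated state is purified by $\bar A_t\bar B_t$ and a coherent copy of $L^t$. After enlarging $\bar A_t$ if necessary, Uhlmann's theorem gives a purification $|\Omega_t\rangle$ of $\pi_G^{\otimes tk}$ with
\[
\frac1{|\cQ|}\sum_q\operatorname{Re}\langle\Psi_t^q|K_q^{\otimes t}|\Omega_t\rangle\geq1-\varepsilon.
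\]
Each summand is then at least $1-|\cQ|\varepsilon$. Dephasing $L^t$ and discarding $\bar A_t$ gives \eqref{eq:norecord}.

\paragraph{Step 2: Amortization across a redrawn cut.}
Fix a run $q$ and a set $S\subseteq[N]$. Once $O_t$ has been released, apply to it an isometric extension of a channel that inverts $K_q$, and then apply $V$ to each of the resulting systems $G_i$. This defines systems $B_i$ for $i\in I_t$. It has no effect on the simulator, which never touches $O_t$ again. We count $B_i$ on Bob's side if $i\in S$, and everything else that comes from $O_t$ on Alice's side. Given the transcript, the global state is pure, and its average entanglement across this cut is
\[
e_t=H(B_{S\cap[tk]}\bar B_t|L^t)_{\Psi_t^q},\qquad e_0=\log M,\qquad e_n=H(B_S|L^n)_{\Psi_n^q}.
\]
During round $t$, the new references $Z$ are on Alice's side, and Bob acquires the outputs $(YT)_{I_t}$. The entanglement lost by the LOCC protocol of this round is
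\[
w_t^{q,S}=e_{t-1}-H\big((YT)_{I_t}B_{S_{<t}}\bar B_t\big|L^t\big)_{\Psi_t^q}\geq0.
\]
Lemma~\ref{lem:loss} applies to this loss, conditionally on $L^{t-1}$. With the abbreviation $\Gamma_t=B_{S_{<t}}\bar B_tL^t$, we have the exact identity
\begin{equation}
e_{t-1}-e_t=w_t^{q,S}+H\big((YT)_{I_t}\big|\Gamma_t\big)_{\Psi_t^q}-H(B_{S_t}|\Gamma_t)_{\Psi_t^q}.\label{eq:increment}
\end{equation}

The last two terms are conditional entropies of systems of bounded dimension. By \eqref{eq:AFW}, we can evaluate them on the right-hand side of \eqref{eq:norecord}, with an error $o(1)$ that is uniform in $t$ and $S$. In that state, once $Z$ is traced out, the labels $Y$ are classical and independent of $\Gamma_t$. Writing $x\sim q$ for independent bits with means $q_j$, we obtain
\[
H\big((YT)_{I_t}\big|\Gamma_t\big)_{\Psi_t^q}=\sum_jh_2(q_j)+\E_{x\sim q}\big[a(x)+H(B_x|\Gamma_t)_{\Omega_t}\big]+o(1).
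\]
In the same way, $\frac1n\E_{S\sim\lambda}e_n=k\,g_{\Omega_n}(\lambda)+o(1)$. Define
\[
w(q,\lambda)=\frac1n\sum_t\E_{S\sim\lambda}w_t^{q,S},\qquad
\ell_x(\lambda)=\frac1n\sum_t\E_{S\sim\lambda}H(B_x|\Gamma_t)_{\Omega_t}.
\]
Summing \eqref{eq:increment} over $t$ and averaging over $S\sim\lambda$ gives, for every $q\in\cQ$ and every $\lambda$,
\begin{multline}
\frac1n\log M=w(q,\lambda)+\sum_jh_2(q_j)+\E_{x\sim q}[a(x)+\ell_x(\lambda)]\\
-\E_{y\sim\lambda}\ell_y(\lambda)+k\,g_{\Omega_n}(\lambda)+o(1).\label{eq:balance}
\end{multline}

Take $q=\bp$ and $\lambda=p$, so that the terms with $\ell$ cancel. Averaging \eqref{eq:offsets} over $x$ gives $c=h_2(p)+p_0a_0+p_1a_1+g(p)$. Since $\frac1n\log M\leq kc+o(1)$, $w\geq0$, and $g_{\Omega_n}\geq g$, it follows that
\begin{equation}
w(\bp,p)=o(1),\qquad g_{\Omega_n}(p)=g(p)+o(1).\label{eq:tight}
\end{equation}

\paragraph{Step 3: Deterministic labels are not sent for free.}
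We show that, for every $x\in\{0,1\}^k$ and every $\lambda$,
\begin{equation}
w(x,\lambda)\geq\log\frac1{p(x)}-o(1).\label{eq:label}
\end{equation}
Intuitively, the simulator cannot notice that the labels are deterministic, so it keeps using a code designed for run $\bp$.

Fix $t$. Let $P_q(m,y)$ be the distribution, in run $q$, of the value $m$ of $L^t$ and the result $y\in\{0,1\}^k$ of measuring the labels $Y_{I_t}$. Write $m'$ for the part of $m$ before round $t$, and $\theta_q^{m'}$ for the corresponding subnormalized state of $\bar B_{t-1}$. Let $b_m$ and $\alpha_q(m)$ be the objects of Lemma~\ref{lem:loss} for round $t$, given $m'$. The operator $b_m$ does not depend on the run. Put
\[
\zeta_q(m,y)=\Tr\big\{|y\rangle\langle y|\,b_m\theta_q^{m'}b_m^\dagger\big\}.
\]
By \eqref{eq:loss-b} and data processing,
\begin{equation}
w_t^{q,S}\geq D(P_q\|\alpha_q\zeta_q)\qquad\text{for all }q\text{ and }S.\label{eq:classical-loss}
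\end{equation}
Let $w_t=\E_{S\sim p}w_t^{\bp,S}$. As distributions of $(m,y)$,
\begin{equation}
\alpha_\bp\zeta_x\ \approx_{2\delta}\ \alpha_\bp\zeta_\bp\ \approx_{\sqrt{w_t}}\ P_\bp\ \approx_{2\delta}\ P_x(m)\,p(y).\label{eq:chain}
\end{equation}
For the first relation, both distributions come from the same measurement of $\bar B_{t-1}L^{t-1}$, whose states in the two runs are $2\delta$-close by \eqref{eq:norecord}. The second follows from \eqref{eq:classical-loss} and Pinsker's inequality. The third follows from \eqref{eq:norecord} at time $t$.

Let $\hat\zeta_x(\cdot|m)$ be $\zeta_x(m,\cdot)$ normalized to a probability distribution, chosen arbitrarily if $\zeta_x(m,\cdot)=0$. It is the conditional distribution of $y$ under both $\alpha_\bp\zeta_x$ and $\alpha_x\zeta_x$. From \eqref{eq:chain},
\[
\sum_mP_x(m)\,\tfrac12\big\|\hat\zeta_x(\cdot|m)-p(\cdot)\big\|_1\leq8\delta+2\sqrt{w_t}.
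\]
By \eqref{eq:tight}, the average of the right-hand side over $t$ is $o(1)$. Also $P_x(y\neq x)\leq\delta$. So, for uniformly random $t$ and $m\sim P_x$, the distribution $P_x(\cdot|m)$ tends in probability to the point mass at $x$, and $\hat\zeta_x(\cdot|m)$ tends in probability to $p(\cdot)$. By \eqref{eq:classical-loss} and the chain rule,
\[
w_t^{x,S}\geq\sum_mP_x(m)\,D\big(P_x(\cdot|m)\,\big\|\,\hat\zeta_x(\cdot|m)\big).
\]
Relative entropy on $\{0,1\}^k$ is non-negative, and it is continuous at the limiting pair, where it equals $\log(1/p(x))$. This proves \eqref{eq:label}.

\paragraph{Step 4: Each output is almost separable from the earlier ones.}
Let
\[
s(\lambda)=g(p)+(\lambda-p)g'(p)-g(\lambda),\qquad u_x=\ell_x(\lambda)-|x|\,g'(p),\qquad\bar u=\E_{y\sim\lambda}u_y,
\]
where $|x|$ is the Hamming weight and $\lambda\in[1/4,1/2]$. Take $q=x$ in \eqref{eq:balance}, and insert \eqref{eq:label}, \eqref{eq:offsets}, and $g_{\Omega_n}\geq g$. The result is
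\[
u_x-\bar u\leq\sigma\quad\text{for all }x\in\{0,1\}^k,\qquad\text{where }\sigma=k\,s(\lambda)+o(1).
\]
The numbers $\sigma-u_x+\bar u$ are non-negative, and their mean under $x\sim\lambda$ is $\sigma$. Every $x$ has probability at least $4^{-k}$, so they all lie in $[0,4^k\sigma]$. For the all-zero string we have $u_x=0$, and therefore $|\bar u|\leq4^k\sigma$.

Let $t(i)$ be the round that handles use $i$, and define
\[
\ell(\lambda)=\frac1N\sum_{i=1}^N\E_{S\sim\lambda}H\big(B_i\big|B_{S\cap[i-1]}\bar B_{t(i)}L^{t(i)}\big)_{\Omega_{t(i)}}.
\]
The chain rule gives $\E_{y\sim\lambda}\ell_y(\lambda)=k\lambda\,\ell(\lambda)$, so that $\bar u=k\lambda(\ell(\lambda)-g'(p))$. Hence
\[
|\ell(\lambda)-g'(p)|\leq4^{k+1}s(\lambda)+o(1).
\]
Since $s(p)=0$, for every fixed $\eta\in(0,1/2-p)$ we get
\begin{equation}
\ell(p)-\ell(p+\eta)\leq4^{k+1}s(p+\eta)+o(1).\label{eq:flat}
\end{equation}

Apply Lemma~\ref{lem:sep} to $\Omega_{t(i)}$ conditioned on a value of $L^{t(i)}$, with $B=B_i$, $W=\bar B_{t(i)}$, and $C_j=B_j$ for $j<i$. The average of $\iota$ over $i$ and the transcript is the left-hand side of \eqref{eq:flat}. Let $\bar\Delta$ be the average of $\Delta(B_i;B_{S\cap[i-1]})$ over $i$, the transcript, and $S\sim p$. By the lemma and concavity of the square root,
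\[
\limsup\bar\Delta\leq2r\sqrt{4^{k+1}s(p+\eta)/\eta}+2|B|^2/r.
\]
Because $g$ is differentiable at $p$, the ratio $s(p+\eta)/\eta$ vanishes as $\eta\to0$. Letting first $\eta\to0$ and then $r\to\infty$, we conclude that
\begin{equation}
\bar\Delta=o(1).\label{eq:separable}
\end{equation}

\paragraph{Step 5: Reduction to a single copy.}
Let $\Lambda$ be a supporting operator for $E_1$ as in \eqref{eq:support}. If $\omega_{GC}$ is separable, then concavity of conditional entropy gives $H(B|C)_{\cM(\omega)}\geq\Tr\{\Lambda\omega_G\}$. For a general $\omega_{GC}$, compressing $B$ to the second summand in \eqref{eq:M} maps $\cM(\omega)$ to $\mu\omega$ and preserves separability. Hence
\[
\Delta(G;C)_\omega\leq\frac2\mu\,\Delta(B;C)_{\cM(\omega)}.
\]
Together with \eqref{eq:AFW}, this shows that $H(B|C)\geq\Tr\{\Lambda\omega_G\}-\nu(\Delta(B;C))$, where $\nu$ is a bounded function that depends only on $\cM$ and tends to zero at zero. Apply this to the conditional states of Step 4. Their marginals on $G_i$ average to $\pi_G$, so \eqref{eq:separable} gives
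\begin{equation}
\frac1N\sum_i\E_{S\sim p}H\big(B_i\big|B_{S\cap[i-1]}L^{t(i)}\big)_{\Omega_{t(i)}}\geq E_1-o(1).\label{eq:single}
\end{equation}

It remains to show that later messages do not reduce this entropy. In run $\bp$, the chain rule gives
\begin{equation}
H(B_S|L^n)=\sum_t\Big[H(B_{S_t}|B_{S_{<t}}L^t)-I(L_t;B_{S_{<t}}|L^{t-1})\Big].\label{eq:final-chain}
\end{equation}
Draw $\tilde S\sim p$ disjoint from $S$. The system $B_{S_{<t}}$ is on Bob's side of the cut defined by $S$, and on Alice's side of the cut defined by $\tilde S$. Expand the mutual information in \eqref{eq:final-chain} over the turns of round $t$. Bounding Alice's turns by \eqref{eq:loss-a} for $S$, and Bob's turns by \eqref{eq:loss-a} for $\tilde S$, we find
\[
I(L_t;B_{S_{<t}}|L^{t-1})\leq w_t^{\bp,S}+w_t^{\bp,\tilde S}.
\]
By \eqref{eq:tight}, these terms are $o(1)$ on average.

Now average \eqref{eq:final-chain} over $S\sim p$ and divide by $N$. Use \eqref{eq:AFW} and \eqref{eq:norecord} to replace $\Psi_t^\bp$ by $\Omega_t$ in the conditional entropies, and expand $H(B_{S_t}|B_{S_{<t}}L^t)$ by the chain rule. The left-hand side becomes $g_{\Omega_n}(p)+o(1)$. The right-hand side becomes $p$ times the average in \eqref{eq:single}, up to $o(1)$. With \eqref{eq:tight}, this gives $g(p)\geq pE_1$. The reverse inequality always holds, and Proposition~\ref{prop:main} is proved.\ \rule{0.5em}{0.5em}

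\section{Application to the entanglement cost}\label{sec:application}

Two things are needed to obtain a separation from Proposition~\ref{prop:main}. The rate $c$ has to be achievable in parallel, and there has to be a channel $\cM$ with $g(p)<pE_1$.

\subsection{The parallel cost}

\begin{lemma}\label{lem:parallel}
Every channel $\cN$ of Section~\ref{sec:family} satisfies $E_C(\cN)\leq c$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. For small $\eta>0$, choose $\omega$ in \eqref{eq:g} with $g_\omega(p)\leq g(p)+\eta^2$. Refining $L$ cannot increase $g_\omega$, so we may assume that $\omega$ is pure given $L$. Since $g_\omega$ is concave and lies above $g$,
\[
\frac{g(p+\eta)-g(p)-\eta^2}{\eta}\leq g_\omega'(p)\leq\frac{g(p)+\eta^2-g(p-\eta)}{\eta}.
\]
Both bounds tend to $g'(p)$ as $\eta\to0$. For $\eta$ small enough, concavity therefore gives
\begin{equation}
g_\omega(\lambda)\leq g(p)+(\lambda-p)g'(p)+\epsilon\qquad\text{for all }\lambda\in[0,1].\label{eq:tangent}
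\end{equation}

Take a large tensor power of $\omega$, with $N$ copies of $G$ in total. Permute these copies uniformly at random and record the permutation in $L$. This leaves $g_\omega$ unchanged, and now $H(B_S|L)$ depends only on $|S|$. It changes by at most $\log|B|$ when $|S|$ changes by one. A binomial variable with $N$ trials has standard deviation at most $\sqrt N$, so for all $x\in\{0,1\}^N$,
\begin{equation}
H(B_x|L)\leq Ng_\omega(|x|/N)+\sqrt N\log|B|.\label{eq:all-x}
\end{equation}

Let $\psi$ be a pure input to $\cN^{\otimes N}$, and let $P(x)$ be the distribution of its labels. The output of $\cN^{\otimes N}$ is obtained by LOCC from $\cP^{\otimes N}(\psi)$, with the reference and $A^NR^N$ on Alice's side. It thus suffices to bound the entanglement of formation of the latter state. The decomposition of $\pi_G^{\otimes N}$ indexed by $L$ induces a pure-state decomposition of it. Dephasing $Y^N$ can only increase Bob's entropy, and so
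\begin{align*}
E_F&\leq H(P)+\sum_xP(x)\Big[\sum_ia_{x_i}+H(B_x|L)\Big]\\
&\leq\sum_xP(x)\Big[\sum_i\Big(\log\frac1{p_{x_i}}+a_{x_i}\Big)+H(B_x|L)\Big]\\
&\leq N(c+\epsilon)+\sqrt N\log|B|.
\end{align*}
The second inequality is the non-negativity of relative entropy. The third follows from \eqref{eq:all-x}, \eqref{eq:tangent}, and \eqref{eq:offsets}. Now apply \eqref{eq:BBCW} and let $\epsilon\to0$.
\end{proof}

\subsection{Non-additivity that survives erasures}

\begin{lemma}\label{lem:nonadditive}
There is a channel $\cM$ of the form \eqref{eq:M} such that $g(\lambda)<\lambda E_1$ for all $\lambda\in[1/4,1/2]$.
\end{lemma}

\begin{proof}
Take $\Theta$ as in \eqref{eq:ASW}, with $c_2\log d>8c_1$. Let $G=G'\oplus G''$ consist of two copies of its input space. Let $\cM_0$ measure which summand the input is in, apply $\Theta$ or $\bar\Theta$ accordingly, and forget the outcome. Every output of $\cM_0$ has entropy at least $\log d-c_1/d$. Let $\phi$ be the maximally entangled state of \eqref{eq:ASW}, placed on $G'\otimes G''\subset G\otimes G$. Its two marginals average to $\pi_G$.

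For a pure state $\psi$ of two copies of $G$, evaluate
\[
f_\lambda(\psi)=\lambda(1-\lambda)\big[H(B_1)+H(B_2)\big]+\lambda^2H(B_1B_2)
\]
on $\cM^{\otimes2}(\psi)$. At $\mu=0$, for all $\lambda\in[1/4,1/2]$,
\[
f_\lambda(\phi)\leq2\lambda\log d-\lambda^2\frac{c_2\log d}{d}<2\lambda\Big(\log d-\frac{c_1}d\Big).
\]
By uniform continuity, we can fix a small $\mu>0$ such that, throughout this interval,
\begin{equation}
f_\lambda(\phi)<2\lambda\min_\psi H(\cM(\psi))\leq2\lambda E_1.\label{eq:violation}
\end{equation}

Since $2g(\lambda)\leq\hat f_\lambda(\pi_G\otimes\pi_G)$, it suffices to show that this convex roof is less than $2\lambda E_1$. We adapt an argument of Pomeransky \cite{Pom03}. Suppose that the roof is at least $2\lambda E_1$. Let $\{r_i,\psi_i\}$ be an optimal decomposition for $E_1$, with all $r_i>0$. Then $\{r_ir_j,\psi_i\otimes\psi_j\}$ has value $2\lambda E_1$, so it is optimal for $\hat f_\lambda(\pi_G\otimes\pi_G)$. Let $\Lambda_{12}$ be a supporting operator as in \eqref{eq:support}. The function $f_\lambda(\psi)-\langle\psi|\Lambda_{12}|\psi\rangle$ is non-negative and vanishes at every $\psi_i\otimes\psi_j$.

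We use the resulting stationarity condition. Along a curve $\cos\theta\,|\psi\rangle+\sin\theta\,|\xi\rangle$ with $\xi\perp\psi$, the output entropy of $\cM$ is differentiable at $\theta=0$. Its derivative is $2\operatorname{Re}\langle\xi|\psi^\sharp\rangle$, where
\[
|\psi^\sharp\rangle=-V^\dagger\big(\log\cM(\psi)\otimes I_F\big)V|\psi\rangle
\]
and the logarithm is taken on the support. Indeed, output eigenvalues that vanish at $\theta=0$ are $O(\theta^2)$ and do not contribute. Also, $\langle\psi|\psi^\sharp\rangle=H(\cM(\psi))$. The same formulas hold for the three entropies in $f_\lambda$. At a product vector the logarithm splits into a sum, so the corresponding vector for $f_\lambda$ is $\lambda(|\psi_i^\sharp\rangle|\psi_j\rangle+|\psi_i\rangle|\psi_j^\sharp\rangle)$. Stationarity fixes the component of $\Lambda_{12}|\psi_i\rangle|\psi_j\rangle$ orthogonal to $|\psi_i\rangle|\psi_j\rangle$, and the vanishing of the function fixes the parallel component. Thus
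\[
\Lambda_{12}|\psi_i\rangle|\psi_j\rangle=\lambda\big(|\psi_i^\sharp\rangle|\psi_j\rangle+|\psi_i\rangle|\psi_j^\sharp\rangle\big).
\]
The vectors $|\psi_i\rangle$ span $G$. Choose a basis among them, and define an operator $\Lambda'$ on this basis by $\Lambda'|\psi_i\rangle=|\psi_i^\sharp\rangle$. Then $\Lambda_{12}=\lambda(\Lambda'\otimes I+I\otimes\Lambda')$, and hence
\[
f_\lambda(\phi)\geq\Tr\{\Lambda_{12}\phi\}=2\lambda\Tr\{\Lambda'\pi_G\}=\Tr\{\Lambda_{12}(\pi_G\otimes\pi_G)\}=2\lambda E_1.
\]
This contradicts \eqref{eq:violation}.
\end{proof}

\subsection{The separation}

\begin{theorem}\label{thm:main}
There is a finite-dimensional quantum channel $\cN$ with the following property. For every integer $k\geq1$ there is $\gamma_k>0$ such that every $(n,M,\varepsilon)$ sequential simulation of $\cN^{\otimes k}$ with $\varepsilon\leq\gamma_k$ satisfies
\begin{equation}
\log M\geq nk\,\big[E_C(\cN)+\gamma_k\big].\label{eq:theorem}
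\end{equation}
In particular, $\Eseq(\cN^{\otimes k})>kE_C(\cN)$ for every $k\geq1$.
\end{theorem}

\begin{proof}
Take $\cM$ from Lemma~\ref{lem:nonadditive} and construct $\cN$ as in Section~\ref{sec:family}. Suppose that no $\gamma_k$ exists for some $k$. Then there is a sequence of simulations with $\varepsilon\to0$ and $\limsup\frac1{nk}\log M\leq E_C(\cN)$. By Lemma~\ref{lem:parallel}, this limit is at most $c$. Proposition~\ref{prop:main}, whose proof does not require $n\to\infty$, gives $g(p)=pE_1$. This contradicts Lemma~\ref{lem:nonadditive}.
\end{proof}

The theorem also limits what teleportation simulation can achieve.

\begin{corollary}
Let $\cN$ and $\gamma_k$ be as in Theorem~\ref{thm:main}. If $\cN^{\otimes k}$ can be implemented exactly by LOCC from one copy of a finite-dimensional bipartite state $\omega$, then the entanglement cost of $\omega$ is at least $k[E_C(\cN)+\gamma_k]$.
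\end{corollary}

\begin{proof}
As in \cite{Wil18}, prepare an approximation of $\omega^{\otimes n}$ at the start of the first round and use one copy in each round. This is a sequential simulation with vanishing error at any rate above the entanglement cost of $\omega$. Now apply \eqref{eq:theorem}.
\end{proof}

\section{On adaptivity for capacities and costs}\label{sec:discussion}

\subsection{Capacities}

The amortization results of \cite{TGW14,CMH17,BW18} and the capacity theorem of \cite{SW26} all say that a quantity defined through adaptive channel uses agrees with a non-adaptive one. Theorem~\ref{thm:main} shows that this pattern does not extend to simulation. The proof in \cite{SW26} runs many copies of an adaptive protocol side by side and treats their $t$th transmissions as one block. This is legitimate for a capacity, since Alice and Bob choose when to use the channel. A sequential simulator has its schedule imposed on it, and our theorem shows that no fixed block size makes up for this.

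The parallel cost also appears among the upper bounds on assisted capacities surveyed in \cite{BW18}. Our result does not contradict those bounds. It shows that $E_C(\cN)$ ebits per use do not always suffice to replace the channel in an arbitrary adaptive protocol.

\subsection{Costs}

The known cases of equality in \eqref{eq:question} avoid the obstruction found here in different ways. If a channel is interconvertible with a state \cite{Wil18}, all collective processing can be done before any input arrives. For qubit channels \cite{Fang26}, the parallel cost is already a single-copy entanglement of formation. A general upper bound on the sequential cost, obtained by storing ebits in an entanglement battery, appears in \cite[Appendix~H]{QQ26}. For our channel, collective decompositions lower the parallel cost, and the resource needed for each use depends on an input that must not be recorded.

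The usual amortization argument leaves each output with the party who received it. In \eqref{eq:balance}, the analogous choice is to take the label frequency equal to $\lambda$, and this gives only a bound that parallel simulators obey as well. The additional information comes from combining one label sequence with a cut of a different density. This is where the order of inputs and outputs enters the proof.

\section{Conclusion}\label{sec:conclusion}

We have shown that the sequential entanglement cost of a finite-dimensional quantum channel can be strictly larger than its parallel cost under two-way LOCC, and that for one such channel a gap remains at every fixed batch size. The regularized entanglement of formation therefore does not determine how much entanglement is needed to replace a channel inside an adaptive protocol.

Several questions remain. Our channel depends on a random construction and on the derivative of a regularized quantity, so an explicit example and a quantitative gap would be valuable. The proof uses the round structure of LOCC and does not cover PPT-preserving operations. It also does not cover simulators whose outputs lag behind their inputs by a sliding delay. Finally, no general formula for $\Eseq$ is known, and Theorem~\ref{thm:main} shows that any such formula must differ from \eqref{eq:BBCW}.

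\end{document}
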